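# A Prophet Inequality for Energy Storage Fleets on Transport Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds what a storage fleet can lose by operating without look-ahead. The devices start half full, share a lossy transport network, and face random convex costs with known, finitely supported, time-varying distributions. Suppose the data of each period are independent of everything at least $M$ periods older, and let $\rho$ be $M$ divided by the shortest storage duration. With deterministic network ratings, a policy computed from one convex program earns at least $1/(16\max\{1,\rho\})$ of the perfect-foresight benefit, for any fleet size and any horizon. The order in $\rho$ is optimal, and a version holds for Markov data. A second policy allows random ratings and is nearly optimal when $\rho$ is polylogarithmically small. Both results permit simultaneous charging and discharging, which can be removed when curtailment is free. For one device and independent periods this proviso is unnecessary, and the exact worst-case fraction is $1/3$. On meshed DC networks no constant fraction is possible.

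## I. Introduction

Storage is usually scheduled by optimizing over a forecast, and it is often valued as if that forecast were exact [5]. For one device the resulting problem is well understood. Cruise et al. [2] and Xu et al. [1] reduce it to a search for the multiplier of the state-of-charge (SoC) equation, and [1] obtains linear time and constant space. That paper names networks of devices and stochastic costs as the next steps.

Both steps are difficult. For two devices with market impact, Anjos et al. [3] propose a Lagrangian algorithm but leave its optimality open. Even for one device, no finite look-ahead need determine the optimal action [4]. Under uncertainty, the iteration bounds for stochastic dual dynamic programming in [6] are exponential in the number of devices. This raises a basic question: how much of the perfect-foresight value can a tractable policy guarantee without seeing the future?

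A multiplicative guarantee of this kind is called a prophet inequality. The closest results concern one unit of one asset. Correa et al. [8] obtain a factor 2 for identically distributed independent prices. Azar et al. [9] obtain a sharp factor 3 for general independent prices when the trader has an initial holding, and they also study transaction costs. Trading with one store under identically distributed prices is studied in [10]. For networks, Qin et al. [7] give additive bounds, and Banerjee et al. [11] give multiplicative bounds for vehicle networks in steady state. We know of no multiplicative guarantee for coupled storage devices that is uniform in the fleet size, the horizon and the time-varying distributions.

The contributions, all for devices that start half full, are as follows.

1. On a lossy transport network with deterministic ratings and memory $M$, perfect foresight is worth a factor of at most $16\max\{1,\rho\}$. A factor $\rho$ can occur. The policy also gives an approximation algorithm for the multistage stochastic problem.
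2. With random ratings, a second policy earns a fraction $1-\epsilon$ when $\rho\le c\epsilon^3/L^2$. Here $c$ is an absolute constant and $L$ is logarithmic in the horizon, the capacity ratios and $1/\epsilon$.
3. For one device with independent periods, the worst-case factor is exactly 3. This result enforces non-simultaneous charging and discharging at all prices, whereas the first two need free curtailment to do so.
4. Kirchhoff's voltage law can raise the factor to $\sqrt{n-1}$ for $n$ devices.

We follow the method of relaxing constraints to hold in expectation and then implementing the relaxed solution online, as in Alaei [12]. The new difficulty is that devices charge one another, so a shortage can travel through the fleet indefinitely. The main step is a curtailment rule under which such errors do not accumulate.

Section II gives the model and Section III the policies. Section IV contains worst-case examples, and Section V concludes. The two longer proofs are in the Appendix.

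## II. Formulation and Preliminaries

### A. Problem Formulation

The periods are $t=1,\dots,T$. The network is a directed graph whose nodes are buses $b$ and devices $i=1,\dots,n$. If $y_a$ enters arc $a$, then $\eta_ay_a$ arrives, where $\eta_a\in(0,1]$. Let $p_b(y)$ and $u_i(y)$ be the net energy arriving at bus $b$ and at device $i$. The problem is

$$\max\ \sum_{t=1}^T W_t(y_t),\qquad W_t(y)=-\sum_b O_{b,t}(p_b(y)),\tag{1a}$$

$$y_t\in\mathcal Y_t=\{y:\ 0\le y\le F_t,\ |u_i(y)|\le P_i\ \forall i\},\tag{1b}$$

$$e_t=e_{t-1}+u(y_t),\qquad 0\le e_t\le E,\qquad e_0=E/2,\tag{1c}$$

where

1. $O_{b,t}:\mathbb R\to\mathbb R\cup\{+\infty\}$ is a closed convex cost with $O_{b,t}(0)=0$.
2. $F_t$ is the vector of finite, nonnegative arc ratings.
3. $e_{i,t}$ is the SoC, $E_i$ the energy capacity, and $P_i\in(0,E_i]$ the limit on SoC change per period. The *duration* of device $i$ is $E_i/P_i$.
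4. The costs and ratings of period $t$ are determined by a random outcome $\omega_t$. It takes finitely many values, with probabilities $w_t(\omega)>0$.

The benefit $W_t$ is measured against zero flow. With one bus, it is exactly the saving due to storage. With several buses, it is the joint saving due to storage and transmission. Section III-D treats the saving due to storage alone on a congested network.

A battery is a device joined to its bus by a charging arc and a discharging arc. Problem (1) lets it use both at once. Suppose surplus can be curtailed for free, meaning that every $O_{b,t}$ is nonincreasing. Then the two flows can be reduced until one vanishes, with no change in SoC and no increase in cost.

Let $\mathcal F_t$ be generated by $\omega_1,\dots,\omega_t$, and let it be trivial for $t\le0$. A *policy* knows the distributions, chooses an $\mathcal F_t$-measurable $y_t$, and satisfies (1b) and (1c) surely. Its expected benefit is denoted by $V$. The expected optimum of (1) when all outcomes are known in advance is denoted by $V^{\rm PF}$.

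We say that the data have *memory* $(M,\psi)$, for an integer $M\ge1$ and $\psi\in(0,1]$, if

$$\Pr(\omega_t=\omega\mid\mathcal F_{t-M})\ge\psi\,w_t(\omega)\qquad\text{for all }t,\omega.\tag{2}$$

The case $\psi=1$ means that $\omega_t$ is independent of $\mathcal F_{t-M}$. A stationary, irreducible, aperiodic finite Markov chain satisfies (2) with $\psi=1/2$ once $M$ reaches its separation mixing time. In both cases the costs may depend on $t$ arbitrarily, so daily and seasonal patterns are unrestricted. Define

$$\rho=\max_i MP_i/E_i .$$

### B. The Expected-SoC Plan

Fix capacities $\hat E\ge E$. A *plan* assigns a flow $y_t(\omega)\in\mathcal Y_t$ to each period and outcome. It respects the capacities only on average:

$$\bar V=\max\sum_t\mathbb E\,W_t(y_t(\omega_t))\quad\text{s.t.}\quad m_t:=\frac{\hat E}2+\sum_{s\le t}\mathbb E\,u(y_s(\omega_s))\in[0,\hat E].\tag{3}$$

This convex program uses only the one-period distributions. By compactness and upper semicontinuity its maximum is finite and attained. We fix an optimal plan.

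## III. Main Results

We first show that the plan is a Lagrangian policy and split it into elementary flows. We then give two ways to carry it out within the true SoC limits. The last subsection treats the non-convex constraint.

### A. Lagrangian Control Policy

**Proposition 1.** *We have $\bar V\ge V^{\rm PF}$. Moreover, there are deterministic vectors $\theta_t$ such that $y_t(\omega)$ maximizes $W_t(y)+\theta_t\cdot u(y)$ over $\mathcal Y_t$, for every $t$ and $\omega$.*

*Proof.* Take the conditional expectation of the perfect-foresight flow of period $t$ given $\omega_t$. This is a feasible plan, and Jensen's inequality gives the bound.

The zero plan satisfies the bounds on $m_t$ strictly. Hence these bounds have multipliers $\underline\nu_t,\overline\nu_t\ge0$. The Lagrangian separates over periods and outcomes, with $\theta_t=\sum_{s\ge t}(\underline\nu_s-\overline\nu_s)$. ∎

The next statement is the standard decomposition of generalized flows [13].

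**Proposition 2.** *Every flow $y\ge0$ is a sum of flows $y^\ell\ge0$, no more numerous than the arcs, with the following properties.*

1. *At each node, the net arrival of $y^\ell$ is zero or has the sign of the net arrival of $y$.*
2. *At most one net arrival of $y^\ell$ is negative, and at most one is positive. Their sum is at most zero.*

*Proof.* Property 1 defines a pointed polyhedral cone. By Carathéodory's theorem, $y$ is a sum of the stated number of extreme rays.

Write the cone in standard form, with one equation per node and a slack variable for each permitted net arrival. The support of an extreme ray is connected. If it has $k$ nodes, it uses at most $k+1$ variables, of which at least $k-1$ are arcs. So at most two net arrivals are nonzero. If two are, the arcs form a tree, which has a source and a sink, so the signs are opposite. The sum is nonpositive because $\eta_a\le1$. ∎

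Let $\mathcal L_t(\omega)$ index the pieces of $y_t(\omega)$, and let $\mathcal L_t$ be the disjoint union of these sets over $\omega$. For $\ell\in\mathcal L_t(\omega)$, put $w_\ell=w_t(\omega)$ and $u^\ell=u(y^\ell)$. There are four kinds of pieces:

- a *purchase* raises one SoC and changes no other;
- a *sale* lowers one SoC and changes no other;
- a *transfer* lowers one SoC and raises another, and so has zero net arrival at every bus;
- a *neutral* piece changes no SoC.

Writing $p_b=p_b(y_t(\omega))$, give each piece the value

$$v_\ell=-\sum_{b:\,p_b\ne0}O_{b,t}(p_b)\,p_b(y^\ell)/p_b .$$

Then $\sum_\ell w_\ell v_\ell=\bar V$, and transfers have value zero. For any fractions $k_\ell\in[0,1]$, Property 1 and convexity give

$$\sum_{\ell\in\mathcal L_t(\omega)}k_\ell y^\ell\in\mathcal Y_t,\qquad W_t\Big(\sum_{\ell\in\mathcal L_t(\omega)}k_\ell y^\ell\Big)\ge\sum_{\ell\in\mathcal L_t(\omega)}k_\ell v_\ell .\tag{4}$$

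The values $v_\ell$ have both signs and may be much larger than $\bar V$. The following proposition shows that small departures from the plan are nevertheless cheap.

**Proposition 3.** *Let $\epsilon>0$ and $h_\ell\in[1-\epsilon,1]$. Suppose that*

$$\Big|\sum_{s\le t}\sum_{\ell\in\mathcal L_s}w_\ell(1-h_\ell)u_i^\ell\Big|\le\epsilon\hat E_i/2\qquad\text{for all }i,t.$$

*Then $\sum_\ell w_\ell h_\ell v_\ell\ge(1-\epsilon)\bar V$.*

*Proof.* The fractions $(1-h_\ell)/\epsilon$ define a feasible plan for (3). By (4) and optimality, $\sum_\ell w_\ell(1-h_\ell)v_\ell\le\epsilon\bar V$. ∎

### B. Main Theorem on the Value of Foresight

**Theorem 4.** *In Problem (1), suppose the ratings $F_t$ are deterministic and the data have memory $(M,\psi)$. Then the algorithm of Section III-C is a feasible policy, and*

$$V\ \ge\ \frac{\psi}{16\max\{1,\rho\}}\,V^{\rm PF}.$$

The proof is in Appendix A. The bound does not depend on the number of devices, the graph, the efficiencies, the horizon or the size of price spikes. For independent periods it is $1/16$. Since no policy earns more than $V^{\rm PF}$, the same bound holds against the optimal stochastic policy.

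The proof rests on three ideas.

1. Transfers do not affect any bus, and the ratings are deterministic. They can therefore be carried out at their average rate, whichever outcome occurs.
2. Each device smooths its random purchases and sales through backlogs. These have exponential tails and rarely approach their limits.
3. When a backlog does approach its limit, missing energy is passed forward along the planned flows, and missing storage space is passed backward. Both are passed proportionally. Each relative shortage is then at most an average of earlier ones with deterministic weights, so a common bound on their expectations is preserved.

The half-full start can be weakened. If $\kappa E\le e_0\le(1-\kappa)E$, run the policy for half-full devices of capacity $2E$ and multiply all flows by $\kappa$. By concavity this keeps a fraction $\kappa$ of the guarantee. Some margin is necessary. An empty lossless device that faces price 1, and then price 0 or 2 with equal probability, earns nothing without foresight.

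### C. Solution Algorithm

Set $r=\max\{1,\rho\}$, $\hat E=rE/\psi$ and $\gamma=1/(13r)$. Solve (3) and decompose the plan.

Each device keeps a *ledger* $x_{i,t}$, with $x_{i,0}=\hat E_i/2$. It also keeps *backlogs* $f^+_{i,t}$ for purchases and $f^-_{i,t}$ for sales, with $f^\pm_{i,1}=\dots=f^\pm_{i,M}=1$. Write $[z]^+=\max\{z,0\}$. Period $t$ has four steps.

**Step 1.** Compute the relative shortages of energy and of space,

$$\alpha_{i,t-1}=\frac{[m_{i,t-1}-x_{i,t-1}]^+}{m_{i,t-1}+P_i},\qquad \beta_{i,t-1}=\frac{[x_{i,t-1}-m_{i,t-1}]^+}{\hat E_i-m_{i,t-1}+P_i}.\tag{5}$$

**Step 2.** Give each piece in $\mathcal L_t$ the curtailment $q_\ell=\max\{\alpha^\ell,\beta^\ell\}$, where

| Piece | $\alpha^\ell$ | $\beta^\ell$ |
|---|---|---|
| transfer from $i$ to $j$ | $\alpha_{i,t-1}$ | $\beta_{j,t-1}$ |
| purchase by $i$ | $[f^+_{i,t}-4]^+$ | $\beta_{i,t-1}$ |
| sale by $i$ | $\alpha_{i,t-1}$ | $[f^-_{i,t}-4]^+$ |
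| neutral | $0$ | $0$ |

Let $q^+_{i,t}$ be the value for purchases by $i$, and $q^-_{i,t}$ the value for its sales.

**Step 3.** Observe $\omega_t=\omega$ and put $\xi_t=\psi w_t(\omega)/\Pr(\omega_t=\omega\mid\mathcal F_{t-M})$, which is at most 1. Let $k_\ell$ be $f^+_{i,t}$ for a purchase by $i$, $f^-_{i,t}$ for a sale by $i$, and 1 for a neutral piece. Dispatch

$$y_t=\gamma\xi_t\sum_{\substack{\ell\in\mathcal L_t(\omega_t)\\ \text{not a transfer}}}k_\ell y^\ell\ +\ \gamma\psi\sum_{\substack{\ell\in\mathcal L_t\\ \text{transfer}}}w_\ell(1-q_\ell)y^\ell .\tag{6}$$

**Step 4.** Let $a^+_{i,t}$ be $\xi_t/P_i$ times the sum of $|u_i^\ell|$ over the purchases by $i$ in $\mathcal L_t(\omega_t)$. Define $a^-_{i,t}$ in the same way from the sales, and put $\bar a^\pm_{i,t}=\mathbb E\,a^\pm_{i,t}$. Update

$$f^\pm_{i,t+M}=(1-a^\pm_{i,t})f^\pm_{i,t}+\bar a^\pm_{i,t}(1-q^\pm_{i,t}),\tag{7}$$

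$$x_t=x_{t-1}+\sum_{\ell\in\mathcal L_t}w_\ell(1-q_\ell)u^\ell .\tag{8}$$

The computational requirements are modest.

1. *Planning.* Program (3) has one flow vector per period and outcome. For piecewise linear costs it is a linear program of polynomial size in the listed outcomes. No scenario tree or SoC grid is needed.
2. *Operation.* A device carries $2M+1$ numbers between periods, and the work per period is linear in the size of the network and of that period's decomposition. If $\psi=1$ then $\xi_t=1$, so no conditional probabilities are needed.

### D. Long Durations and Random Ratings

When storage durations are long compared with the memory, almost all of the perfect-foresight value can be recovered.

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. In Problem (1), suppose the data have memory $(M,1)$. The ratings may be random. Let $\epsilon\in(0,1)$ and*

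$$L=\ln\frac{3T\sum_iE_i}{\epsilon\min_iE_i}.$$

*If $\rho\le c\,\epsilon^3/L^2$, then a feasible policy computed from (3) earns $V\ge(1-\epsilon)V^{\rm PF}$.*

The policy lets each device discharge in proportion to a delayed estimate of its SoC. It is defined and analyzed in Appendix B. The theorem has two further consequences.

First, it gives a guarantee for every $\rho$. Take $\epsilon=1/2$, multiply all capacities by $K=\max\{1,8\rho L^2/c\}$, and divide the resulting flows by $K$. This leaves $L$ unchanged and yields $V\ge V^{\rm PF}/(2K)$.

Second, suppose the lines are lossless, while the batteries may be lossy. Measure line flows and bus costs relative to the optimal dispatch without storage in each outcome. The result is again Problem (1), with the residual line capacities as random ratings. Both guarantees then apply to the saving due to storage alone.

### E. Non-simultaneous Charging and Discharging

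Now take the device model of [1]: one battery at one bus, never charging and discharging in the same period. Prices may be negative. Let $G_t(u)$ be the cost of changing the SoC by $u$ using a single arc, and let it be $+\infty$ if that is infeasible. Then $G_t(0)=0$, and $G_t$ is convex on $[-P,0]$ and on $[0,P]$. It need not be convex across zero.

Set $\theta_T=0$. Going backward in time, let $u_t^*$ maximize $\theta_tu-G_t(u)$ over $|u|\le P$, and let $S_t\ge0$ be the maximum. Define

$$S_t^\pm=\mathbb E\big[S_t\mathbf 1\{\pm u_t^*>0\}\big],\qquad\theta_{t-1}=\theta_t+(S_t^--S_t^+)/E.\tag{9}$$

The policy applies $u_t=(1-e_{t-1}/E)\,u_t^*$ if $u_t^*>0$, and $u_t=(e_{t-1}/E)\,u_t^*$ otherwise.

**Theorem 6.** *For one half-full battery and independent periods, this policy is feasible and earns at least $1/3$ of the perfect-foresight value of the non-convex problem. No larger constant is possible.*

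*Proof.* Feasibility follows from $|u_t^*|\le E$. For $k\in[0,1]$ we have $G_t(ku)\le kG_t(u)$. By independence and (9),

$$\mathbb E[\theta_te_t-G_t(u_t)\mid\mathcal F_{t-1}]\ge\theta_te_{t-1}+\Big(1-\frac{e_{t-1}}E\Big)S_t^++\frac{e_{t-1}}ES_t^-=S_t^++\theta_{t-1}e_{t-1}.$$

Summing over $t$ gives $V\ge\sum_tS_t^++\theta_0E/2=\frac12\sum_t(S_t^++S_t^-)$.

For any feasible schedule, summation by parts gives

$$-\sum_tG_t(u_t)\le\sum_t(S_t-\theta_tu_t)=\sum_tS_t+\sum_t(\theta_t-\theta_{t-1})\Big(e_{t-1}-\frac E2\Big).$$

The last sum is at most $\frac12\sum_t|S_t^+-S_t^-|$. Hence $V^{\rm PF}\le\frac32\sum_t(S_t^++S_t^-)\le3V$. Sharpness is shown in Section IV-B. ∎

Thus the factor 3 of [9] survives power limits, losses, market impact and the non-convex constraint. Recursion (9) takes one backward pass with one running number. It resembles the linear value approximations used for reusable resources in [14].

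## IV. Worst-Case Examples

All devices in this section are lossless. In the first two examples, one device trades at a price $c_t$, and we put $c_{T+1}=0$.

### A. Memory longer than the duration

Fix integers $K,D\ge1$. Take $P=1$, $E=D$ and $M=KD$, so that $\rho=K$. The price is constant on each of $K$ blocks of $D$ periods. It starts at 1, and between blocks it doubles or falls to zero with equal probability. After period $M$ it is zero. Condition (2) holds with $\psi=1$.

The benefit equals $c_1e_0+\sum_t(c_{t+1}-c_t)e_t$. The price is a supermartingale, so every policy has $V\le D/2$. With foresight one earns at least $D\max_tc_t-D/2$, and $\mathbb E\max_tc_t=(K+1)/2$. Therefore $V^{\rm PF}\ge KD/2$.

For integer $\rho$ and $\psi=1$, the worst-case factor in Theorem 4 thus lies between $\rho$ and $16\rho$.

### B. Rare price spikes

The lower bound 3 is due to [9]. We verify it for a half-full start.

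Take $P=E=1$ and $c_t=(-1)^t(1-2I_t/\epsilon)$, where the $I_t$ are independent indicators with mean $\epsilon$. The benefit is $\sum_t(c_{t+1}-c_t)(e_t-\frac12)$, and each $e_t\in[0,1]$ can be chosen freely.

For each $t<T$, a policy earns at most $\frac12\mathbb E|\mathbb Ec_{t+1}-c_t|=1$. Foresight earns $\frac12\mathbb E|c_{t+1}-c_t|=1+2(1-\epsilon)^2$. The term $t=T$ contributes at most $3/2$. The ratio therefore tends to 3 as $T\to\infty$ and $\epsilon\to0$.

### C. Loop flows

Let $n\ge2$ be a power of two, and let $H$ be a Hadamard matrix with columns $H_1=\mathbf 1,H_2,\dots,H_n$. Build a DC network with $n$ storage buses and $n$ market buses.

- Each storage bus has a device with $P=1$ and $E=2$.
- Storage bus $i$ and market $j$ are joined by a line of susceptance $2+H_{ij}$ and ample rating.
- The storage buses are chained by lines of rating zero, so they share one voltage angle, taken as 0.

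With market angles $\phi_j$, the SoC changes by $\sum_j\phi_j(2\cdot\mathbf 1+H_j)$. Market $j\ge2$ exports $2n\phi_j$.

Market 1 always trades at price zero. Each market $j\ge2$ is closed except during its own pair of consecutive periods. In the first its price is zero. In the second it yields the benefit $\sigma_j\phi_j$, where $\sigma_j$ is an independent fair sign. The periods are independent and the ratings are deterministic.

With foresight, choose $\phi_j=-\sigma_j$ and then $\phi_j=\sigma_j$, with $\phi_1=-2\phi_j/3$. The SoC moves by $-\sigma_jH_j$ and then returns, so $V^{\rm PF}\ge n-1$.

For a policy, let $s_j$ be the sum of its two values of $\phi_j$. The first value is independent of $\sigma_j$, so $V=\sum_{j\ge2}\mathbb E\,\sigma_js_j$. Orthogonality gives $n\sum_{j\ge2}s_j^2\le\|e_T-\mathbf 1\|_2^2\le n$. Hence $V\le\sqrt{n-1}$, and foresight is worth a factor of at least $\sqrt{n-1}$.

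## V. Conclusion

For half-full storage on a transport network with deterministic ratings and memory $(M,1)$, the worst-case factor gained by foresight has order $\max\{1,\rho\}$. It does not grow with the fleet size or the horizon. Deterministic multipliers and proportional curtailment attain this order, while loop flows can destroy the guarantee.

The constant 16 is not claimed to be sharp. For independent periods the best constant lies between 3 and 16. Theorem 5 is asymptotic, and we have not determined whether its logarithms or its exponent are necessary. Enforcing non-simultaneous charging and discharging for fleets without free curtailment also remains open.

## References

[1] B. Xu, M. Korpås, A. Botterud, and F. O'Sullivan, "A Lagrangian policy for optimal energy storage control," arXiv:1901.09507, 2019.

[2] J. Cruise, L. Flatley, R. Gibbens, and S. Zachary, "Control of energy storage with market impact: Lagrangian approach and horizons," *Operations Research*, vol. 67, no. 1, 2019.

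[3] M. F. Anjos, J. R. Cruise, and A. Solà Vilalta, "Control of two energy storage units with market impact: Lagrangian approach and horizons," arXiv:2003.05715, 2020.

[4] E. Prat, R. M. Lusby, J. M. Morales, S. Pineda, and P. Pinson, "How long is long enough? Finite-horizon approximation of energy storage scheduling problems," arXiv:2411.17463, 2024.

[5] R. Sioshansi, P. Denholm, T. Jenkin, and J. Weiss, "Estimating the value of electricity storage in PJM: Arbitrage and some welfare effects," *Energy Economics*, vol. 31, no. 2, 2009.

[6] G. Lan, "Complexity of stochastic dual dynamic programming," *Mathematical Programming*, vol. 191, 2022.

[7] J. Qin, Y. Chow, J. Yang, and R. Rajagopal, "Control of generalized energy storage networks," arXiv:1504.05661, 2015.

[8] J. Correa, A. Cristi, P. Dütting, M. Hajiaghayi, J. Olkowski, and K. Schewior, "Trading prophets," in *ACM Conference on Economics and Computation*, 2023.

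[9] Y. Azar, N. Buchbinder, R. Levin, and O. Vardi, "Trading prophets with initial capital," preprint, 2025.

[10] J. Anunrojwong, A. Kumar, and R. Kumar, "Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage," arXiv:2610.07285, 2026.

[11] S. Banerjee, D. Freund, and T. Lykouris, "Pricing and optimization in shared vehicle systems: An approximation framework," *Operations Research*, vol. 70, no. 3, 2022.

[12] S. Alaei, "Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers," *SIAM Journal on Computing*, vol. 43, no. 2, 2014.

[13] A. V. Goldberg, S. A. Plotkin, and É. Tardos, "Combinatorial algorithms for the generalized circulation problem," *Mathematics of Operations Research*, vol. 16, no. 2, 1991.

[14] P. Rusmevichientong, M. Sumida, and H. Topaloglu, "Dynamic assortment optimization for reusable products with random usage durations," *Management Science*, vol. 66, no. 7, 2020.

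[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *American Journal of Mathematics*, vol. 80, no. 4, 1958.

[16] D. A. Freedman, "On tail probabilities for martingales," *Annals of Probability*, vol. 3, no. 1, 1975.

## Appendix

### A. Proof of Theorem 4

Put $\delta=\exp(-4)$. By the definition of $\xi_t$, every function $g$ of the outcome satisfies

$$\mathbb E[\xi_tg(\omega_t)\mid\mathcal F_{t-M}]=\psi\sum_\omega w_t(\omega)g(\omega).\tag{10}$$

In particular $\mathbb E[a^\pm_{i,t}\mid\mathcal F_{t-M}]=\bar a^\pm_{i,t}$. Proposition 2 gives $a^\pm_{i,t}\in[0,1]$. By (7), $f^\pm_{i,t}$ is $\mathcal F_{t-M}$-measurable.

**1) Shortages are averaged.** Fix a device and omit its index. Write $m,\alpha,\beta$ for the values at time $t-1$. Call $\ell\in\mathcal L_t$ *incoming* if it raises this SoC, and *outgoing* if it lowers it. Let

$$I=\sum_{\rm in}w_\ell|u^\ell|,\qquad J=\sum_{\rm out}w_\ell|u^\ell| .$$

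Then $I,J\le P$ and $m_t=m+I-J$. By (5) and (8),

$$m_t-x_t=\alpha(m+P)-\beta(\hat E-m+P)+\sum_{\rm in}w_\ell|u^\ell|q_\ell-\sum_{\rm out}w_\ell|u^\ell|q_\ell .$$

Incoming pieces have $\beta\le q_\ell\le\beta+\alpha^\ell$. Outgoing pieces have $\alpha\le q_\ell\le\alpha+\beta^\ell$. Both $m+P-J$ and $\hat E-m+P-I$ are nonnegative. Bounding $m_t-x_t$ from above and from below therefore gives

$$(m_t+P)\,\alpha_t\le(m+P-J)\,\alpha+\sum_{\rm in}w_\ell|u^\ell|\alpha^\ell,\tag{11a}$$

$$(\hat E-m_t+P)\,\beta_t\le(\hat E-m+P-I)\,\beta+\sum_{\rm out}w_\ell|u^\ell|\beta^\ell.\tag{11b}$$

In each line, the coefficients on the right are deterministic and nonnegative, and they sum to the coefficient on the left.

**2) Sure bounds.** We show by induction that all shortages lie in $[0,1]$ and all backlogs lie in $[0,5]$. This holds initially.

If it holds at the start of period $t$, then all $\alpha^\ell$, $\beta^\ell$ and $q_\ell$ lie in $[0,1]$. By (11), so do the new shortages. For one backlog $f=f^\pm_{i,t}$, equation (7) gives

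$$0\le f^\pm_{i,t+M}\le f+1-[f-4]^+\le5.$$

In particular $-P_i\le x_{i,t}\le\hat E_i+P_i$ at all times.

**3) Expected bounds.** We claim that every backlog satisfies

$$\mathbb E[f-s]^+\le\exp(-s)\qquad(s\ge0).\tag{12}$$

This holds for the initial value 1. Suppose it holds for $f$, and let $f'$ be its update, so that $f'\le(1-a)f+\bar a$. Condition on $\mathcal F_{t-M}$ and use convexity in $a\in[0,1]$. This gives

$$\mathbb E[f'-s]^+\le(1-\bar a)\,\mathbb E[f+\bar a-s]^++\bar a\,[\bar a-s]^+ .$$

If $s\ge\bar a$, the right side is at most $(1-\bar a)\exp(\bar a-s)\le\exp(-s)$. If $s<\bar a$, it equals $(1-\bar a)\mathbb Ef+\bar a-s\le1-s\le\exp(-s)$. This proves (12).

Thus $\mathbb E[f-4]^+\le\delta$. Taking expectations in (11) and using induction,

$$\mathbb E\alpha_{i,t}\le\delta,\qquad\mathbb E\beta_{i,t}\le\delta,\qquad\mathbb Eq_\ell\le2\delta .\tag{13}$$

Also $\mathbb Ef'=(1-\bar a)\mathbb Ef+\bar a(1-\mathbb Eq)$ by (7). A further induction gives

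$$1-2\delta\le\mathbb Ef^\pm_{i,t}\le1 .\tag{14}$$

**4) Feasibility.** By (4), the first term of (6) is $5\gamma$ times a point of $\mathcal Y_t$. The second is $\gamma$ times an average of points of $\mathcal Y_t$. This is where deterministic ratings are used. Since $6\gamma\le1$ and $\mathcal Y_t$ is convex and contains zero, $y_t\in\mathcal Y_t$.

Purchases raise the SoC of device $i$ by $\gamma P_ia^+_{i,t}f^+_{i,t}$. Sales lower it by $\gamma P_ia^-_{i,t}f^-_{i,t}$. Equation (7) says that

$$a^\pm_{i,t}f^\pm_{i,t}=f^\pm_{i,t}-f^\pm_{i,t+M}+\bar a^\pm_{i,t}(1-q^\pm_{i,t}).$$

By (10), $P_i\bar a^\pm_{i,t}$ equals $\psi\sum w_\ell|u_i^\ell|$ over the corresponding pieces of $\mathcal L_t$. Sum over time, add the transfers, and compare with (8). The result is

$$e_{i,t}-\frac{E_i}2=\gamma\psi\Big(x_{i,t}-\frac{\hat E_i}2\Big)+\gamma P_i\sum_{s=1}^M\big(f^-_{i,t+s}-f^+_{i,t+s}\big).\tag{15}$$

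By Step 2, the absolute value of (15) is at most

$$\gamma\big(rE_i/2+P_i+5MP_i\big)\le6.5\,\gamma rE_i=E_i/2 .$$

So (1c) holds surely.

**5) Benefit.** Put $h_\ell=1-\mathbb Eq_\ell$ for transfers, and $h_\ell=\mathbb Ek_\ell$ for the other pieces. By (13) and (14), $h_\ell\in[1-2\delta,1]$.

Transfers do not change $W_t$, and each $k_\ell$ is $\mathcal F_{t-M}$-measurable. So (4), (6) and (10) give

$$V\ge\gamma\psi\sum_\ell w_\ell h_\ell v_\ell,\qquad\mathbb Ee_t-\frac E2=\gamma\psi\sum_{s\le t}\sum_{\ell\in\mathcal L_s}w_\ell h_\ell u^\ell .$$

Combine the second identity with (15), and then use (13) and (14):

$$\Big|\sum_{s\le t}\sum_{\ell\in\mathcal L_s}w_\ell(1-h_\ell)u_i^\ell\Big|\le|m_{i,t}-\mathbb Ex_{i,t}|+\frac{2\delta MP_i}\psi\le\delta(\hat E_i+P_i)+2\delta\hat E_i\le4\delta\hat E_i .$$

Proposition 3 applies with $\epsilon=8\delta$. Since $(1-8\delta)/13>1/16$, Proposition 1 gives

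$$V\ge\frac{\psi(1-8\delta)}{13r}\,\bar V\ge\frac{\psi}{16r}\,V^{\rm PF}.\qquad∎$$

### B. Proof of Theorem 5

The symbols $\delta,\gamma,x,k_\ell$ are redefined in this proof, and all implied constants are absolute. Use the plan with $\hat E=E$. Put $\delta=\epsilon/12$, $\gamma=1-4\delta$, and

$$\bar e_t=E/2+\gamma(m_t-E/2)\in[2\delta E,(1-2\delta)E].$$

Taking $c$ small ensures that $2\rho\le\delta$.

**1) The policy.** Start from $x_0=E/2$. For $\ell\in\mathcal L_t$, set $k_\ell=\gamma x_{i,t-1}/\bar e_{i,t-1}$ if $\ell$ lowers the SoC of device $i$. Set $k_\ell=\gamma$ if it lowers none.

Call period $t$ *active* if $|x_{i,s}-\bar e_{i,s}|\le\delta\bar e_{i,s}$ for all $i$ and all $s<t$. In an active period, put

$$y_t=\sum_{\ell\in\mathcal L_t(\omega_t)}k_\ell y^\ell,\qquad\zeta_t=u(y_t)-\sum_{\ell\in\mathcal L_t}w_\ell k_\ell u^\ell .$$

Otherwise put $y_t=0$ and $\zeta_t=0$. In either case update

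$$x_t=x_{t-1}+\sum_{\ell\in\mathcal L_t}w_\ell k_\ell u^\ell+\zeta_{t-M+1},\tag{16}$$

with $\zeta_s=0$ for $s\le0$. By induction $x_{t-1}$ is $\mathcal F_{t-M}$-measurable. Hence $\mathbb E[\zeta_t\mid\mathcal F_{t-M}]=0$.

In an active period, $k_\ell\in[1-5\delta,1]$. Therefore $y_t\in\mathcal Y_t$ and $|\zeta_{i,t}|\le2P_i$. Moreover,

$$e_t=x_{t-1}+\sum_{s=t-M+1}^{t-1}\zeta_s+u(y_t),$$

so $|e_{i,t}-x_{i,t-1}|\le2MP_i\le\delta E_i$. It follows that $0\le e_t\le E$ and $|e_{i,t}-m_{i,t}|\le5\delta E_i$. Inactive periods leave the SoC unchanged, so the policy is feasible.

We prove below that all periods are active with probability at least $1-\delta$. Granting this, let $h_\ell=\mathbb E[k_\ell\mathbf 1\{t\text{ active}\}]$ for $\ell\in\mathcal L_t$. Then $h_\ell\in[1-6\delta,1]$ and

$$\Big|\sum_{s\le t}\sum_{\ell\in\mathcal L_s}w_\ell(1-h_\ell)u_i^\ell\Big|=|m_{i,t}-\mathbb Ee_{i,t}|\le6\delta E_i .$$

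By (4), independence and Proposition 3, $V\ge\sum_\ell w_\ell h_\ell v_\ell\ge(1-\epsilon)\bar V$. Proposition 1 then gives the theorem.

**2) Propagation of errors.** Subtracting the recursion for $\bar e_t$ from (16) gives

$$x_t-\bar e_t=A_t(x_{t-1}-\bar e_{t-1})+\zeta_{t-M+1},$$

where $A_t$ is the deterministic linear map

$$A_tz=z+\gamma\sum_i\ \sum_{\ell\in\mathcal L_t:\,u_i^\ell<0}w_\ell u^\ell\,z_i/\bar e_{i,t-1}.$$

The vector $\bar e_t-A_t\bar e_{t-1}$ consists of planned purchases, so it is nonnegative.

Fix a device $j$ and a time $\tau$, and write $Z=\bar e_{j,\tau}$. Let $\lambda_\tau$ be the $j$th unit vector, and let $\lambda_{t-1}=A_t^{\mathsf T}\lambda_t$. Then

$$x_{j,\tau}-\bar e_{j,\tau}=\sum_{s=1}^{\tau-M+1}\lambda_{s+M-1}\cdot\zeta_s .\tag{17}$$

For a transfer from $i$ to $i'$, put $z_\ell=\lambda_{i',t}\,u^\ell_{i'}/|u_i^\ell|$. For a sale by $i$, put $z_\ell=0$. Then

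$$\lambda_{i,t-1}=\lambda_{i,t}+\sum_{\ell\in\mathcal L_t:\,u_i^\ell<0}\mu_\ell(z_\ell-\lambda_{i,t}),\qquad\mu_\ell=\frac{\gamma w_\ell|u_i^\ell|}{\bar e_{i,t-1}} .\tag{18}$$

The weights $\mu_\ell$ sum to at most $P_i/(2\delta E_i)\le1/2$. Hence $\lambda_t\ge0$, and $\lambda_t\cdot\bar e_t\le Z$ for all $t\le\tau$.

**3) An entropy bound.** This step is in the spirit of Nash's entropy estimate [15]. Put $\lambda_*=Z/\sum_iE_i$ and

$$\varphi(z)=(z+\lambda_*)\ln(1+z/\lambda_*)-z,\qquad\mathcal H_t=\sum_i\bar e_{i,t}\,\varphi(\lambda_{i,t}).$$

We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(z)=1/(z+\lambda_*)$. So for $a,b\ge0$,

$$2\varphi\Big(\frac{a+b}2\Big)\le\varphi(a)+\varphi(b)-\frac{(a-b)^2}{4(a+b+\lambda_*)},\qquad\varphi(a)\ge\frac{a^2}{2(a+\lambda_*)}.\tag{19}$$

Equation (18) expresses $\lambda_{i,t-1}$ as a convex combination of $\lambda_{i,t}$ and the midpoints $(\lambda_{i,t}+z_\ell)/2$, with weight $2\mu_\ell$ on each midpoint. Hence

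$$\varphi(\lambda_{i,t-1})\le\varphi(\lambda_{i,t})+\sum_\ell\mu_\ell\Big[\varphi(z_\ell)-\varphi(\lambda_{i,t})-\frac{(z_\ell-\lambda_{i,t})^2}{4(z_\ell+\lambda_{i,t}+\lambda_*)}\Big].$$

Multiply by $\bar e_{i,t-1}$ and sum over $i$. For a transfer we have $u^\ell_{i'}\le|u_i^\ell|$, so convexity gives $|u_i^\ell|\varphi(z_\ell)\le u^\ell_{i'}\varphi(\lambda_{i',t})$. Bound the purchase terms of $\mathcal H_t$ by the second part of (19). The result is

$$\mathcal H_t-\mathcal H_{t-1}\ge\frac\gamma4\sum_\ell w_\ell\frac{(\lambda_t\cdot u^\ell)^2}{N_\ell},\qquad N_\ell=\sum_i|u_i^\ell|(\lambda_{i,t}+\lambda_*),$$

where $\ell$ ranges over the non-neutral pieces of $\mathcal L_t$. Also $\mathcal H_0\ge0$ and $\mathcal H_\tau=Z\varphi(1)=O(ZL)$.

Put $\kappa=\rho/(M\delta)$, so that $P_i\le\kappa\bar e_{i,t}/2$. For every outcome,

$$\sum_{\ell\in\mathcal L_t(\omega)}N_\ell\le\sum_iP_i(\lambda_{i,t}+\lambda_*)\le\kappa Z .\tag{20}$$

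Let $X_t=\sum_{\ell\in\mathcal L_t(\omega_t)}|\lambda_t\cdot u^\ell|$. The Cauchy–Schwarz inequality, (20) and the entropy bound give

$$\sum_{t\le\tau}\mathbb EX_t^2=O(\kappa Z^2L).\tag{21}$$

**4) Concentration.** By (20), each term of (17) has absolute value at most $2\kappa Z$. Given $\mathcal F_{s-M}$, the term with index $s$ has mean zero and variance at most $\mathbb E(X_s+R_s)^2$, where

$$R_s=\sum_iP_i|\lambda_{i,s+M-1}-\lambda_{i,s}|\le\kappa\sum_{t=s+1}^{s+M-1}\mathbb EX_t .$$

The last inequality follows from (18). Since $\kappa M\le1$, we have $\sum_sR_s^2\le\sum_t\mathbb EX_t^2$. By (21), these deterministic variance bounds sum to $O(\kappa Z^2L)$.

Within one residue class of $s$ modulo $M$, the terms of (17) are martingale differences. Freedman's inequality [16] states the following. If martingale differences are bounded by $b$ and their conditional variances sum to at most $v$, then their sum exceeds $\sqrt{2v\Lambda}+b\Lambda$ in absolute value with probability at most $2\exp(-\Lambda)$.

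Take $\Lambda=\ln(2nT^2/\delta)=O(L)$ and apply this to each of the at most $\min\{M,T\}$ nonempty classes. Add the bounds using Cauchy–Schwarz. With probability at least $1-\delta/(nT)$,

$$|x_{j,\tau}-\bar e_{j,\tau}|=O\big(ZL\sqrt{\kappa M}+ZL\kappa M\big)=O\big(ZL\sqrt{\rho/\delta}\big).$$

This is at most $\delta Z$ when $\rho\le c\epsilon^3/L^2$ and $c$ is small enough. A union bound over $j$ and $\tau$ shows that all periods are active with probability at least $1-\delta$, as required in Step 1. ∎
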